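\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\q}{\mathbf{Q}}
\newcommand{\h}{\mathbf{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dk}{d_{\mathrm{K}}}

\title{Properly Learning Poisson Binomial Distributions\\ in Polynomial Time by Counting Sign Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Poisson binomial distribution (PBD) is the law of a sum of independent Bernoulli variables. Diakonikolas, Kane and Stewart proved that $\widetilde O(1/\eps^2)$ samples from an unknown PBD suffice to find, in time $(1/\eps)^{O(\log\log(1/\eps))}$, a PBD within total variation distance $\eps$ of it. We give a short, elementary proof of their theorem. It uses no algebraic geometry, no moment matching and no enumeration. It also lowers the running time to $\poly(1/\eps)$, as they conjectured was possible.

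The proof rests on one structural fact: the difference between the distribution functions of two PBDs changes sign no more often than the difference between their sorted parameter vectors. Our algorithm keeps a single hypothesis and moves its parameters in small steps, guided by the signs of its error. The structural fact shows that it never gets stuck.
\end{abstract}

\section{Introduction}

The number of successes in $n$ independent trials, each with its own success probability, has a Poisson binomial distribution. These distributions are a classical subject of probability theory; see~\cite{TT23} for a survey. This paper is about the time needed to fit one to data.

\medskip
\noindent{\bf Distribution Learning.}
A learner for a family of distributions receives $\eps>0$ and independent samples from an unknown member $\p$ of the family. With probability at least $9/10$, its output must be within total variation distance $\eps$ of $\p$. The learner is \emph{proper} if its output also belongs to the family.

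\medskip
\noindent{\bf Discussion.}
If properness is not required, PBDs can be learned with $\widetilde O(1/\eps^2)$ samples and time~\cite{DKS16a}. A proper learner has to search a non-convex set. Earlier algorithms do this by exhaustive search, or with a general solver for polynomial inequalities. We show that local moves are enough.

\subsection{Preliminaries.}\label{sec:prelim}

Let $W=\{q\in\R^n: 1\ge q_1\ge\dots\ge q_n\ge0\}$; note the decreasing order. The \emph{$n$-PBD} with parameters $q\in W$ is the law of $X=X_1+\dots+X_n$, where the $X_i$ are independent Bernoulli variables with means $q_i$. Its \emph{tail vector} $G(q)\in\R^n$ and the Jacobian $J=J(q)$ of $G$ are given by
\[
G_k(q)=\Pr[X\ge k],\qquad J_{ki}=\frac{\partial G_k}{\partial q_i}=\Pr[X-X_i=k-1]\qquad(1\le k,i\le n).
\]
Each $G_k$ is affine in each $q_i$. Its first and second partial derivatives are at most $1$ in absolute value on $[0,1]^n$. The total variation distance is $\dtv(\p,\q)=\frac12\|\p-\q\|_1$, and the Kolmogorov distance is $\dk(\p,\q)=\sup_x|\p([x,\infty))-\q([x,\infty))|$.

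\smallskip
\noindent{\bf Sign Patterns.}
A \emph{pattern} is a nonempty alternating sequence $s=(s_1,\dots,s_m)$ of signs $\pm1$. A vector $x$ \emph{has pattern $s$} if there are indices $i_1<\dots<i_m$ with $s_jx_{i_j}>0$ for all $j$.

\smallskip
\noindent{\bf Standard Tools.}
We use the following textbook results. In (a) and (b), $X$ has a PBD $\p$ with mean $\mu$ and variance $\sigma^2$.
\begin{enumerate}
\item[(a)] \emph{Bernstein}~\cite{BLM13}: $\Pr[|X-\mu|\ge t]\le2\exp(-t^2/(2\sigma^2+2t/3))$ for $t>0$.
\item[(b)] \emph{Berry--Esseen}~\cite{Pet95}: $\dk(\p,\mathcal N(\mu,\sigma^2))=O(1/\sigma)$.
\item[(c)] \emph{Dvoretzky--Kiefer--Wolfowitz (DKW)}~\cite{Mas90}: the empirical distribution $\h$ of $N$ samples from $\p$ satisfies $\Pr[\dk(\h,\p)>\delta]\le2e^{-2N\delta^2}$.
\item[(d)] \emph{Linear programming}~\cite{Sch86}: for any real matrix $A$, either $At\ge0$ for some probability vector $t$, or all entries of $\lambda^TA$ are negative for some $\lambda\ge0$. In the first case, if $A$ is rational, such a $t$ can be found in polynomial time.
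\end{enumerate}

\subsection{Our Results and Comparison to Prior Work.}

\begin{theorem}[Proper Learning of PBDs]\label{thm:main}
There is an algorithm that, given $n$, $\eps\in(0,1/2]$ and $O(\eps^{-2}\log^2(1/\eps))$ samples from an unknown $n$-PBD $\p$, runs in time\footnote{As in~\cite{DKS16b}, an arithmetic operation on $O(\log n)$-bit integers has unit cost, and the output is a list of parameters with their multiplicities.} $\poly(1/\eps)$ and outputs an $n$-PBD $\q$ such that $\dtv(\p,\q)\le\eps$ with probability at least $9/10$.
\end{theorem}

The first proper learner with $\widetilde O(1/\eps^2)$ samples is due to Daskalakis, Diakonikolas and Servedio~\cite{DDS12}. It searches a cover and takes time $(1/\eps)^{O(\log^2(1/\eps))}$. Diakonikolas, Kane and Stewart reduced this to $(1/\eps)^{O(\log(1/\eps))}$ with an optimal cover~\cite{DKS16a}, and then to $(1/\eps)^{O(\log\log(1/\eps))}$ in the main theorem of~\cite{DKS16b}. Theorem~\ref{thm:main} contains that theorem and confirms the conjecture in Section~4 of~\cite{DKS16b}. We know of no intervening improvement or alternative proof.

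The proof in~\cite{DKS16b} combines a moment-matching lemma with Riener's degree principle~\cite{Rie12} to bound the number of distinct parameters on each of $O(\log\log(1/\eps))$ scales. It then enumerates the possible multiplicities. For each choice it builds a polynomial system from truncated Taylor series, in one of two ways depending on the variance, and solves it with Renegar's algorithm~\cite{Ren92}. We replace all of these steps by the next theorem, whose proof needs only calculus and linear programming.

\begin{theorem}[Fitting a Tail Vector]\label{thm:fit}
Let $\delta\in(0,1)$ and $h\in\R^n$ be rational, and suppose that $\|h-G(p)\|_\infty\le\delta$ for some $p\in W$. Given $h$ and $\delta$, one can find $q\in W$ with $\|h-G(q)\|_\infty\le5\delta$ in time polynomial in $1/\delta$ and the length of the input.
\end{theorem}

\subsection{Techniques.}

Our structural result says that every pattern of $G(p)-G(q)$ is a pattern of $p-q$. Suppose that the residual $h-G(q)$ of the current hypothesis has $m$ large entries with alternating signs. Then $G(p)-G(q)$ has this pattern, and hence so does $p-q$. We do not know $p$, but its existence shows that $m$ parameters of $q$ have room to move in these alternating directions. A linear program chooses their speeds so that, to first order, the entries of the residual that we have already corrected stay small.

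We never have to show that a step reduces the residual. The choice of moving parameters changes only $\poly(n)$ times, and between changes each parameter moves monotonically. So the whole path has length $\poly(n)$. A step of size $\gamma$ has second-order error $O(n^2\gamma^2)$, and these errors add up to only $\gamma\cdot\poly(n)$. For this reason the conditioning of $J$, which can be arbitrarily bad, plays no role.

To deduce Theorem~\ref{thm:main}, we reduce to $n=\poly(1/\eps)$, fit the empirical tail vector, and use the fact that $\dk$ and $\dtv$ agree on PBDs up to a logarithmic factor.

\subsection{Related Work.}

Linear maps that do not increase the number of sign changes are the subject of total positivity, developed by Schoenberg, Gantmacher, Krein and Karlin; see~\cite{Kar68}. Lemma~\ref{lem:linear} is an instance of that theory, and we prove it directly. Our passage from the Jacobian to the map itself is modeled on the univalence theorem of Gale and Nikaido~\cite{GN65}. Nonlinear maps that do not increase the sign changes of differences also appear in dynamics~\cite{OKM93}.

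Tracking points where an error alternates is the idea of the Remez exchange algorithm; see~\cite{Che66}. Our algorithm moves clusters and single parameters alternately. This mirrors the extremal real-rooted polynomials in the work of Arnold, Givental and Kostov~\cite{Arn86,Giv87,Kos89}.

The deduction of Theorem~\ref{thm:main} from Theorem~\ref{thm:fit} uses known ideas, which we prove in the form we need. The split into a binomial case and a sparse case comes from~\cite{DP15,DDS12}. The merging of tiny parameters is taken from~\cite{DKS16b}. The proof of Lemma~\ref{lem:tv} adapts the Fourier argument of~\cite{DKS16a,DKS16b}.

\subsection{Organization.}

Section~\ref{sec:struct} proves the structural result. Section~\ref{sec:alg} proves Theorems~\ref{thm:fit} and~\ref{thm:main}, and Section~\ref{sec:concl} lists open problems. The comparison of $\dk$ with $\dtv$ is in Appendix~\ref{app:tv}.

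\section{Main Structural Result}\label{sec:struct}

\begin{theorem}\label{thm:signs}
Let $p,q\in W$. If $G(p)-G(q)$ has pattern $s$, then so does $p-q$.
\end{theorem}

We first prove a linear version.

\begin{lemma}\label{lem:linear}
Let $q\in W$, $J=J(q)$ and $\psi\in\R^n$. If $J^T\psi$ has pattern $s$, then so does $\psi$.
\end{lemma}

\begin{proof}
Having a pattern is an open condition, so we may assume that $1>q_1>\dots>q_n>0$. Let $J^T\psi$ have pattern $s$ at $i_1<\dots<i_m$, and let $Y$ be the sum of the $n-m$ variables $X_i$ with $i\notin\{i_1,\dots,i_m\}$. Define a linear functional $\Lambda$ on polynomials of degree less than $m$ by $\Lambda(z^a)=\E[\psi_{1+a+Y}]$. Then
\[
(J^T\psi)_{i_j}=\E[\psi_{1+X-X_{i_j}}]=\Lambda(f_j),\qquad\text{where } f_j(z)=\prod_{l\ne j}(1-q_{i_l}+q_{i_l}z).
\]
The numbers $z_j=1-1/q_{i_j}$ satisfy $0>z_1>\dots>z_m$. The polynomial $f_j$ vanishes at $z_l$ for $l\ne j$, and $f_j(z_j)$ has sign $(-1)^{j-1}$. By Lagrange interpolation,
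\[
\Lambda(z^a)=\sum_{j=1}^m z_j^a\,\frac{\Lambda(f_j)}{f_j(z_j)}\qquad(0\le a<m).
\]
Every term on the right has sign $(-1)^as_1$. So the vector $(\E[\psi_{1+a+Y}])_{a=0}^{m-1}$ has pattern $s$.

This vector arises from $\psi$ by $n-m$ averaging operations $x\mapsto((1-q_i)x_k+q_ix_{k+1})_k$, one for each summand of $Y$. Averaging creates no new pattern. Indeed, if the result has pattern $s$ at $k_1<\dots<k_m$, then $x$ has sign $s_j$ at $k_j$ or at $k_j+1$. These positions are nondecreasing in $j$, and consecutive ones differ because their signs differ. Hence $\psi$ has pattern $s$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:signs}}]
We use induction on the length $\ell$ of the longest pattern of $p-q$. The case $\ell=0$, that is $p=q$, is trivial. Otherwise let $\tau$ be the longest pattern, and split $\{1,\dots,n\}$ into consecutive intervals $B_1,\dots,B_\ell$ with $\tau_j(p_i-q_i)\ge0$ for $i\in B_j$. Every pattern that $p-q$ lacks contains $-\tau$. So it suffices to rule out that $G(p)-G(q)$ has pattern $-\tau$. Suppose that it does, at $k_1<\dots<k_\ell$.

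For $t\in[0,1]^\ell$, define $x=x(t)$ by $x_i=q_i+t_j(p_i-q_i)$ for $i\in B_j$. Then $x\in W$. The order within each $B_j$ is clear. If $i\in B_j$ and $i+1\in B_{j+1}$, then $x_i\ge q_i\ge q_{i+1}\ge x_{i+1}$ when $\tau_j=1$, and $x_i\ge p_i\ge p_{i+1}\ge x_{i+1}$ when $\tau_j=-1$. Put $D(t)=G(x(t))-G(q)$, and choose $t\in[0,1]^\ell$ to maximize
\[
\Phi(t)=\prod_{j=1}^{\ell}e^{-t_j}\max\{0,-\tau_jD_{k_j}(t)\}.
\]
Since $\Phi(1,\dots,1)>0$, the vector $D(t)$ has pattern $-\tau$ at $k_1,\dots,k_\ell$. If some $t_j$ were $0$, then $x(t)-q$ would have no pattern of length $\ell$, contradicting the induction hypothesis for $x(t)$ and $q$. So every $t_j$ is positive, and therefore $\partial\log\Phi/\partial t_j\ge0$. Let $\psi_{k_l}=1/D_{k_l}(t)$ for $1\le l\le\ell$, and let $\psi$ vanish elsewhere. With $J=J(x(t))$, these inequalities read
\[
\sum_{i\in B_j}(p_i-q_i)(J^T\psi)_i\ge1\qquad(1\le j\le\ell).
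\]
Thus $J^T\psi$ has pattern $\tau$, and by Lemma~\ref{lem:linear} so does $\psi$. But $\psi$ has only $\ell$ nonzero entries, and their signs are $-\tau$. This is a contradiction.
\end{proof}

\section{Proper Learning Algorithm}\label{sec:alg}

The direction of each step comes from the dual form of Lemma~\ref{lem:linear}.

\begin{lemma}\label{lem:dir}
Let $q\in W$ and $J=J(q)$, and let $s$ be a pattern of length $m$. Let $B_1,\dots,B_m$ be disjoint nonempty intervals of $\{1,\dots,n\}$, listed from left to right, and let $1\le k_1<\dots<k_m\le k_{m+1}=n$. Then there is a probability vector $t$ such that $v=\sum_js_jt_j\mathbf 1_{B_j}$ satisfies
\begin{equation}\label{eq:lp}
s_j(Jv)_k\ge0\qquad\text{for all }1\le j\le m\text{ and }k_j\le k\le k_{j+1}.
\end{equation}
In particular, $(Jv)_{k_j}=0$ for $2\le j\le m$.
\end{lemma}

\begin{proof}
Otherwise, fact (d) gives multipliers $\lambda_{jk}\ge0$ for the constraints~(\ref{eq:lp}) such that the vector $\psi_k=\sum_js_j\lambda_{jk}$ satisfies $s_l\sum_{i\in B_l}(J^T\psi)_i<0$ for every $l$. So $J^T\psi$ has pattern $-s$. By Lemma~\ref{lem:linear}, $\psi$ has pattern $-s$ at some $a_1<\dots<a_m$. Each $a_j$ must then lie in an interval $[k_{l_j},k_{l_j+1}]$ with $s_{l_j}=-s_j$. This forces $2\le l_1<\dots<l_m\le m$, which is impossible.
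\end{proof}

Fix $h$ and $\delta$ as in Theorem~\ref{thm:fit}. Let $\gamma=1/\lceil4n^6/\delta\rceil$ be the step size, and let $\eta=2n^2\gamma^2$. Set $q_0=1$ and $q_{n+1}=0$. An index $i\in\{1,\dots,n\}$ \emph{has room in direction $+1$} if $q_{i-1}-q_i\ge\gamma$, and \emph{in direction $-1$} if $q_i-q_{i+1}\ge\gamma$. Throughout, $r=h-G(q)$ denotes the current residual.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
{\bf Algorithm} {\tt Fit}$(h,\delta)$

Start with $q=(0,\dots,0)$ and $\theta=3\delta$. Run one \emph{stage} for each $k_1=n,n-1,\dots,1$, and then return $q$. A stage repeats the following as long as $|r_{k_1}|\ge\theta$.
\begin{enumerate}
\item Let $s_1,s_2,\dots$ alternate, starting with the sign of $r_{k_1}$. For $j=2,3,\dots$, let $k_j$ be the least $k>k_{j-1}$ with $s_jr_k\ge\theta$, stopping when there is none. This gives $k_1<\dots<k_m$.
\item Let $i_0=0$. For $j=1,\dots,m$, let $i_j$ be the least $i>i_{j-1}$ that has room in direction $s_j$. Put $B_j=\{i_j\}$ if $s_j=1$, and $B_j=\{i_{j-1}+1,\dots,i_j\}$ if $s_j=-1$.
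\item Find $t$ as in Lemma~\ref{lem:dir}. For each $j$, move all $q_i$ with $i\in B_j$ in direction $s_j$, by the amount $\gamma t_j$ rounded down to a multiple of $\gamma^2$. Decrease $\theta$ by $\eta$.
\end{enumerate}
}}
\medskip

The vector $q$ stays in $W$. The only gaps that can shrink are those that give some $i_j$ its room, and they shrink by at most $\gamma\sum_jt_j=\gamma$. Let $T=\gamma Jv$, with $v$ as in Lemma~\ref{lem:dir}, and let $r'$ be the residual after the iteration. Taylor's theorem and the rounding contribute errors of at most $n^2\gamma^2/2$ and $n\gamma^2$ respectively, so
\begin{equation}\label{eq:step}
\|r'-(r-T)\|_\infty\le\eta\le\delta/4,\qquad\|T\|_\infty\le n\gamma\le\delta/4.
\end{equation}

\begin{claim}\label{clm:room}
If an iteration starts with $\theta\ge2\delta$, then the indices $i_1,\dots,i_m$ in Step~2 exist.
\end{claim}

\begin{proof}
Cut the sequence $q_0,\dots,q_{n+1}$ into clusters at every gap of size at least $\gamma$. There are at least two clusters, since $(n+1)\gamma<1$. Define $\bar q\in W$ by replacing the entries of the last cluster by $0$, and those of every other cluster by its first entry. Each entry changes by at most $n\gamma$, so $\|G(\bar q)-G(q)\|_\infty\le n^2\gamma<\delta$. Since $s_jr_{k_j}\ge2\delta$ and $\|h-G(p)\|_\infty\le\delta$, the vector $G(p)-G(\bar q)$ has pattern $s=(s_1,\dots,s_m)$. By Theorem~\ref{thm:signs}, $p-\bar q$ has pattern $s$ at some $a_1<\dots<a_m$.

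If $s_j=1$, slide $a_j$ to the first index of its cluster. This is not the first cluster, as $\bar q_{a_j}<1$. If $s_j=-1$, slide $a_j$ to the last index of its cluster. This is not the last cluster, as $\bar q_{a_j}>0$. Now each $a_j$ has room in direction $s_j$. Since $p-\bar q$ is nonincreasing on each cluster, $a_j$ has passed only through entries of sign $s_j$, so still $a_1<\dots<a_m$. By induction on $j$, the index $i_j$ exists and is at most $a_j$.
\end{proof}

\begin{claim}\label{clm:count}
The algorithm performs at most $S=2n^4/\gamma$ iterations, and $\theta\ge2\delta$ throughout.
\end{claim}

\begin{proof}
Since $S\eta=4n^6\gamma\le\delta$, it suffices to show that at most $S$ iterations start with $\theta\ge2\delta$. Compare two consecutive such iterations in the same stage.

First, $s_1$ does not change and $m$ does not decrease. By~(\ref{eq:step}), $r_{k_1}$ changes by less than $\delta$ and so keeps its sign. For $2\le j\le m$ we have $T_{k_j}=0$, so $s_jr'_{k_j}\ge\theta-\eta$. The old sequence $k_1,\dots,k_m$ therefore meets the new threshold, and the greedy choice in Step~1 finds one at least as long.

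Second, none of $i_1,\dots,i_m$ decreases. By induction on $j$, it is enough to check that no index $i$ with $i_{j-1}<i<i_j$ gains room in direction $s_j$. If $s_j=-1$, then $q_i$ and $q_{i+1}$ move together. If $s_j=1$ and $j=1$, then neither $q_{i-1}$ nor $q_i$ moves. If $s_j=1$ and $j>1$, there is no such $i$: the gap after $i_{j-1}$ is at least $\gamma$, so $i_j=i_{j-1}+1$.

Hence $i_1+\dots+i_m$ increases whenever the tuple $(i_1,\dots,i_m)$ changes, and a stage splits into at most $n^2$ periods in which the tuple is constant. Within a period each $q_i$ moves in only one direction, so the parameters travel a total distance of at most $n$. In each iteration they travel at least $\gamma-n\gamma^2\ge\gamma/2$. The $n$ stages thus contain at most $n\cdot n^2\cdot2n/\gamma=S$ such iterations.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:fit}}]
By the two claims, {\tt Fit} is well defined and stops after $\poly(n/\delta)$ iterations. The parameters are always multiples of $\gamma^2$, so $G(q)$ and $J(q)$ have entries of $O(n\log(1/\gamma))$ bits. They can be computed exactly by multiplying out generating functions. By fact (d), each iteration takes polynomial time.

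For the accuracy, consider an iteration and an index $k\ge k_1$. Let $j\le m$ be largest with $k_j\le k$. If $|r_k|\ge\theta$, then $r_k$ has sign $s_j$ by the greedy choice in Step~1. As $0\le s_jT_k\le\theta$, we get $|r_k-T_k|\le|r_k|$. If $|r_k|<\theta$, then $|r_k-T_k|\le4\delta$. In both cases
\[
|r'_k|\le\max\{|r_k|,4\delta\}+\eta.
\]
When the stage with $k_1=k$ ends we have $|r_k|<3\delta$, and all later stages have $k_1<k$. So at the end $|r_k|\le4\delta+S\eta\le5\delta$ for every $k$.
\end{proof}

Theorem~\ref{thm:fit} controls the Kolmogorov distance. The next lemma, proved in Appendix~\ref{app:tv}, shows that this is enough.

\begin{lemma}\label{lem:tv}
If $\p$ and $\q$ are PBDs with $\dk(\p,\q)\le\kappa$, where $0<\kappa\le1/10$, then $\dtv(\p,\q)=O(\kappa\log(1/\kappa))$.
\end{lemma}

We can now state the learner. Here $C$ is a large absolute constant. Note that for integers $a,b\ge0$ with $a+b\le n$, a $b$-PBD shifted by $a$ is an $n$-PBD: add $a$ parameters equal to $1$ and $n-a-b$ equal to $0$.

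\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
{\bf Algorithm} {\tt Learn}$(n,\eps)$
\begin{enumerate}
\item Let $\delta=1/\lceil(C/\eps)\log(1/\eps)\rceil$ and draw $N=\lceil C/\delta^2\rceil$ samples. Let $\h$ be their empirical distribution, $\tilde\mu$ their mean and $\tilde\sigma^2$ their unbiased sample variance.
\item If $\tilde\sigma^2\ge\delta^{-2}$, let $\rho=\tilde\mu/n$, $b=\min\{n,\lfloor\tilde\sigma^2/(\rho(1-\rho))\rfloor\}$ and $a=\lfloor(n-b)\rho\rfloor$. Return $\mathrm{Bin}(b,\rho)$ shifted by $a$.
\item Otherwise let $M=4\delta^{-5}+2$, $a=\max\{0,\lfloor\tilde\mu\rfloor-2M\}$ and $b=\min\{n-a,4M\}$. Let $h_k=\h([a+k,\infty))$ for $1\le k\le b$. Return the $b$-PBD with parameters {\tt Fit}$(h,9\delta)$, shifted by $a$.
\end{enumerate}
}}
\medskip

If {\tt Fit} gets stuck or exceeds its bound on the number of iterations, we return an arbitrary $n$-PBD.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
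The sample size is as claimed. The time is $\poly(1/\eps)$ because {\tt Fit} is called in dimension $b\le4M$. Let $\p$ have mean $\mu$ and variance $\sigma^2$. Its fourth central moment is at most $3\sigma^4+\sigma^2$, so $\tilde\sigma^2$ has variance at most $(3\sigma^4+\sigma^2)/N$. By the DKW and Chebyshev inequalities, with probability at least $9/10$,
\[
\dk(\h,\p)\le\delta,\qquad|\tilde\mu-\mu|\le\delta\sigma,\qquad|\tilde\sigma^2-\sigma^2|\le\delta(\sigma^2+1).
\]
Assume these bounds. By Lemma~\ref{lem:tv} and the choice of $\delta$, it suffices to show that the output $\q$ satisfies $\dk(\p,\q)=O(\delta)$.

Suppose that Step~2 applies. Then $\sigma=\Omega(1/\delta)$, and $0<\rho<1$ since the samples are not all equal. The mean of $\q$ is within $1$ of $\tilde\mu$, and its variance is within $1$ of $\min\{\tilde\sigma^2,n\rho(1-\rho)\}$. The function $x(1-x)$ is $1$-Lipschitz and concave on $[0,1]$, so
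\[
n\rho(1-\rho)\ge\mu(1-\mu/n)-\delta\sigma\ge\sigma^2-\delta\sigma.
\]
Thus $\q$ has mean $\mu+O(\delta\sigma)$ and variance $(1+O(\delta))\sigma^2$. The normal approximations of $\p$ and $\q$ are then at Kolmogorov distance $O(\delta)$, and Berry--Esseen gives $\dk(\p,\q)=O(\delta)$.

Suppose that Step~3 applies. Then $\sigma^2\le2\delta^{-2}$, so the parameters of $\p$ satisfy $\sum_i\min\{p_i,1-p_i\}\le2\sigma^2\le4\delta^{-2}$. While two parameters $x,y$ lie in $(0,\delta^3)$, replace them by $x+y$ and $0$. This changes the distribution by at most $2xy$ in total variation, and $2xy$ is exactly the increase in the sum of their squares. Treat the numbers $1-p_i$ in the same way. The merged numbers stay below $2\delta^3$ and sum to at most $4\delta^{-2}$, so their squares sum to at most $8\delta$. We obtain an $n$-PBD $\p'$ with mean $\mu$ and $\dtv(\p,\p')\le8\delta$. It has at most $4\delta^{-2}/\delta^3+2=M$ parameters in $(0,1)$.

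At least $\mu-M$ parameters of $\p'$ equal $1$, and at most $\mu+M$ are nonzero. Since $|\tilde\mu-\mu|\le M$, at least $a$ equal $1$ and at most $a+b$ are nonzero. So $\p'$ is a $b$-PBD shifted by $a$, and the tail vector of this $b$-PBD is within $9\delta$ of $h$. Theorem~\ref{thm:fit} gives $\dk(\p',\q)\le9\delta+45\delta$, and hence $\dk(\p,\q)\le62\delta$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

A bound on sign changes suffices to learn PBDs properly in polynomial time with $\widetilde O(1/\eps^2)$ samples. We chose the constants to keep the proof short, and the degree of the polynomial is large. Can a proper learner run in time $\widetilde O(1/\eps^2)$? Can an efficient one use the optimal $\Theta(\eps^{-2}\sqrt{\log(1/\eps)})$ samples~\cite{DKS16a}? Our argument depends on the linear order of the parameters, and we do not know how to extend it to sums of variables that take more than two values.

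\appendix
\section*{Appendix}

\section{Omitted Proof from Section~\ref{sec:alg}}\label{app:tv}

\noindent{\bf Lemma~\ref{lem:tv}.}
\emph{If $\p$ and $\q$ are PBDs with $\dk(\p,\q)\le\kappa$, where $0<\kappa\le1/10$, then $\dtv(\p,\q)=O(\kappa\log(1/\kappa))$.}

\begin{proof}
Let $\p$ and $\q$ have standard deviations $\sigma$ and $\sigma'$, where by symmetry $\sigma\le\sigma'$. Let $\mu$ be the mean of $\p$, and put $L=\ln(1/\kappa)$ and $R=\sigma+\sqrt L$. Write $\widehat f(\omega)=\sum_kf(k)e^{\mathrm ik\omega}$ for $|\omega|\le\pi$. Then
\begin{equation}\label{eq:decay}
|\widehat\p(\omega)|=\prod_i\bigl(1-4p_i(1-p_i)\sin^2(\omega/2)\bigr)^{1/2}\le e^{-\sigma^2\omega^2/5},
\end{equation}
and likewise for $\q$ with $\sigma'$. By Fourier inversion, every atom of $\q$ has mass $O(1/\sigma')$. By Chebyshev's inequality, $[\mu-2\sigma,\mu+2\sigma]$ has mass at least $3/4$ under $\p$, and hence at least $1/2$ under $\q$. Therefore $\sigma'=O(\sigma+1)=O(R)$.

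By Bernstein's inequality there is $w=\Theta(R\sqrt L)$ such that, for all $j\ge1$, each of $\p$ and $\q$ puts mass at most $\kappa^j$ at distance $jw$ or more from its own mean. The intervals of radius $w$ about the two means both have $\p$-mass at least $1-3\kappa>1/2$, so the means differ by at most $2w$. Let $D(k)=\p([k,\infty))-\q([k,\infty))$ for integers $k$. Then $|D(k)|\le\kappa$ for all $k$, and $|D(k)|\le\kappa^j$ when $|k-\mu|\ge(j+2)w$. It follows that $\|D\|_2^2=O(w\kappa^2)$.

Since $\p(k)-\q(k)=D(k)-D(k+1)$, we have $|\widehat\p(\omega)-\widehat\q(\omega)|\le|\omega|\,|\widehat D(\omega)|$. We use this bound for $|\omega|\le\omega_0=10\sqrt L/R$, and~(\ref{eq:decay}) for $\omega_0<|\omega|\le\pi$. The second range is empty unless $\sigma\ge R/2$. In that case $\sigma\omega_0\ge5\sqrt L$, and the range contributes $O(\kappa^2/R)$ to $\int|\widehat\p-\widehat\q|^2$. Parseval's identity now gives
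\[
\|\p-\q\|_2^2\le\omega_0^2\|D\|_2^2+O(\kappa^2/R)=O(L^2\kappa^2/w).
\]
Finally, each distribution has mass at most $\kappa$ outside $[\mu-3w,\mu+3w]$. Applying Cauchy--Schwarz inside this interval,
\[
\|\p-\q\|_1\le2\kappa+O(\sqrt w)\,\|\p-\q\|_2=O(L\kappa).\qedhere
\]
\end{proof}

\end{document}
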